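# Acceleration by the inertial safeguard: sharp control conditions for a viscosity forward-backward algorithm with linesearch

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inertial viscosity forward-backward algorithm of Suantai, Jailoka and Hanjing truncates its momentum to a length $\tau_k=o(\gamma_k)$, where the viscosity parameters satisfy $\sum\gamma_k=\infty$. We ask how much momentum the truncation can let through, and whether the truncation itself can accelerate the method. We consider convex problems in a Hilbert space with a uniformly continuous gradient, an arbitrary contraction, momentum coefficients in $[0,1]$, and nonincreasing, slowly varying $\gamma_k$ and $\tau_k$. We show that $\tau_k=o(\sqrt{\gamma_k})$ suffices for strong convergence, with no lower bound on the stepsizes. If the linesearch is warm-started and slightly relaxed, and the momentum coefficients tend to one fast enough, then $\sum\gamma_k=\infty$ can also be dropped. For undamped momentum with $\gamma_k\propto k^{-r}$ and $\tau_k\propto k^{-s}$, this version converges strongly to the selected minimizer on every problem if and only if $r<2s$ and $\min\{r,s\}\le1$. Its objective error is then $o(k^{-r})$ for Lipschitz gradients, which cannot be improved. At $(r,s)=(2,1)$ the selection can fail, but the error is $O(k^{-2})$ for Lipschitz gradients and $O(k^{-(1+3\nu)/2})$ for $\nu$-Hölder gradients.

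**MSC:** 65K05; 90C25; 47J25

**Keywords:** Convex minimization; Forward-backward splitting; Linesearch; Truncated momentum; Viscosity approximation; Strong convergence

## 1 Introduction

Let $\mathcal X$ be a real Hilbert space. We study the problem

$$\underset{x\in\mathcal X}{\operatorname{minimize}}\ \ \mathbf h(x):=h_1(x)+h_2(x)\tag{1}$$

under the following hypotheses:

- (AI) $h_1:\mathcal X\to\mathbb R$ is convex and differentiable, with uniformly continuous gradient;
- (AII) $h_2:\mathcal X\to\mathbb R\cup\{\infty\}$ is proper, convex and lower semicontinuous.

The solution set $\Gamma$ is assumed nonempty, and $\mathbf h^*$ denotes the minimum value.

The minimizers are the fixed points of $FB_\alpha=\operatorname{prox}_{\alpha h_2}(I_d-\alpha\nabla h_1)$. Bello Cruz and Nghia [6] chose $\alpha$ by a linesearch on gradient differences, and Kankam et al. [9] extended this to two consecutive steps. Suantai, Jailoka and Hanjing [16] averaged the two gradient differences. To state their rule, put $z=FB_\alpha(w)$, $y=FB_\alpha(z)$ and

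$$\rho_\alpha(w)=\|z-w\|+\|y-z\|,\qquad G_\alpha(w)=\|\nabla h_1(z)-\nabla h_1(w)\|+\|\nabla h_1(y)-\nabla h_1(z)\|.$$

Throughout, $\sigma>0$, $\theta\in(0,1)$ and $\delta\in(0,1/8)$ are fixed.

**Linesearch C$(w,\sigma)$.** Return the largest $\alpha\in\{\sigma,\sigma\theta,\sigma\theta^2,\dots\}$ such that

$$\tfrac\alpha2\,G_\alpha(w)\le\delta\,\rho_\alpha(w).\tag{2}$$

They combined this rule with inertia and with the viscosity technique of Moudafi [12].

**Method 1** ([16, Method 5]). Let $f:\mathcal X\to\mathcal X$ be a contraction with coefficient $\eta\in(0,1)$, and let $x_0=x_1\in\mathcal X$. For $k\ge1$, with the convention $\tau_k/0=\infty$, compute

$$\beta_k=\min\Big\{\mu_k,\frac{\tau_k}{\|x_k-x_{k-1}\|}\Big\},\qquad w_k=x_k+\beta_k(x_k-x_{k-1}),\tag{3}$$

$$y_k=FB_{\alpha_k}(FB_{\alpha_k}(w_k)),\qquad x_{k+1}=\gamma_kf(x_k)+(1-\gamma_k)y_k,\tag{4}$$

where $\alpha_k=$ Linesearch C$(w_k,\sigma)$.

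By [16, Theorem 3.2], the iterates converge strongly to the point $p^*=P_\Gamma f(p^*)$ if $\{\mu_k\}$ is bounded and

$$\text{(Ci) }\inf\alpha_k>0,\qquad\text{(Cii) }\gamma_k\to0,\ \sum\gamma_k=\infty,\qquad\text{(Ciii) }\tau_k/\gamma_k\to0.$$

Condition (Ciii) is customary for inertial viscosity methods. It allows the inertial term to be treated as an error. The experiments in [16], however, use $\mu_k\to1$ and $\tau_k=10^{50}/k^2$. Over 500 iterations this restricts only steps longer than $4\cdot10^{44}$. Thus the theorem concerns a regime in which the safeguard (3) suppresses the momentum, and the experiments one in which it never acts. We study the regime between them.

**Question.** How large may $\tau_k$ be? Can a safeguard that does act make the method accelerated?

We assume $\mu_k\in[0,1]$, and that $\gamma_k$ and $\tau_k$ are nonincreasing and slowly varying in the sense of (C1) and (C2) below. Our answers are as follows.

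- For Method 1, (Ci) can be removed and (Ciii) can be replaced by $\tau_k^2/\gamma_k\to0$ (Theorem 3.6). The square is sharp (Proposition 4.1).
- Under (Cii), no summable bound such as $O(k^{-1-\varepsilon})$ for $\mathbf h(y_k)-\mathbf h^*$ holds on all quadratics on $\ell^2$, whatever $\tau_k$ is (Proposition 4.3).
- With a warm-started, slightly relaxed linesearch and $1-\mu_k=O(\tau_k+\gamma_k)$, the sequence $\{\gamma_k\}$ may be summable (Theorem 3.7). For $\mu_k\equiv1$, $\tau_k=c/k$ and a Lipschitz gradient, one choice of $\gamma_k$ gives the rate $O(k^{-2})$. Another gives strong convergence with the rate $o(k^{-2}\log k)$ (Corollary 3.8).
- For that version, with $\mu_k\equiv1$ and power sequences, we find the exact region of strong convergence (Theorem 4.4).

So a speed limit $c/k$, with any $c>0$, can do the work of the damping in the methods of Nesterov [13] and of Beck and Teboulle [5]. For comparison, the rate proved in [3] for untruncated momentum with $\mu_k=k/(k+1)$ is $O(k^{-2/3})$. Our rates are asymptotic statements for each fixed problem.

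Without inertia, $\sum\gamma_k=\infty$ is necessary, as Halpern [8] showed. The closest results with summable parameters concern Tikhonov regularization of damped inertial methods. Karapetyants and László [10] obtain strong convergence to the minimum-norm solution, with the rate $O(k^{-r})$ for $r<2$; see also [1]. Composite objectives are treated in [17], selection at the critical exponent in [15], and bilevel problems in [7, 11]. To our knowledge, these analyses use a Lipschitz gradient, a prescribed damping, and a regularizing term that comes from a convex function. We do not claim a better order in that setting. Here $I_d-f$ need not be a gradient, $\nabla h_1$ need not be Lipschitz, and no parameter depends on $\eta$ or on the smoothness of $h_1$.

Our proof starts from the recursion of Alvarez and Attouch [2] for the increments of $\|x_k-p^*\|^2$ and from an energy inequality of the type used in [5]. The difficulty is that (3) produces a friction $1-\beta_k$ which depends on the trajectory and has no useful pointwise bound. We add to the squared distance a term measuring the distance needed to brake, and we control the friction by the logarithm of the energy.

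Section 2 collects the tools. Section 3 contains the modified method and the convergence results, and Section 4 shows their sharpness.

## 2 Basic definitions and lemmas

We write $t_+=\max\{t,0\}$ and use standard facts of convex analysis [4]. The fixed point $p^*$ of the contraction $P_\Gamma f$ satisfies

$$\langle f(p^*)-p^*,u-p^*\rangle\le0,\qquad\forall u\in\Gamma.\tag{5}$$

Let $\omega(t)=\sup\{\|\nabla h_1(x)-\nabla h_1(y)\|:\|x-y\|\le t\}$. By (AI), $\omega$ is finite, nondecreasing and subadditive, and $\omega(0+)=0$. Hence

$$\omega(t)\le(1+t/\xi)\,\omega(\xi),\qquad t\ge0,\ \xi>0.\tag{6}$$

The first two lemmas adapt arguments of [6].

**Lemma 2.1** *If $x^+=FB_\alpha(x)$ and $u\in\operatorname{dom}h_2$, then*

$$\|x^+-u\|^2+2\alpha[\mathbf h(x^+)-\mathbf h(u)]\le\|x-u\|^2-\|x^+-x\|^2+2\alpha\|\nabla h_1(x^+)-\nabla h_1(x)\|\,\|x^+-x\|.$$

*Proof* Add the inequalities

$$h_2(u)\ge h_2(x^+)+\langle\alpha^{-1}(x-x^+)-\nabla h_1(x),u-x^+\rangle,$$

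$$h_1(u)\ge h_1(x)+\langle\nabla h_1(x),u-x\rangle,\qquad h_1(x)\ge h_1(x^+)+\langle\nabla h_1(x^+),x-x^+\rangle.$$

Then use $2\langle x-x^+,u-x^+\rangle=\|x-x^+\|^2+\|u-x^+\|^2-\|x-u\|^2$. □

**Lemma 2.2** *Let $u_j\rightharpoonup u$ and $a_j\in(0,\sigma]$. Then $u\in\Gamma$ in each of the following cases:*

(i) *$\rho_{a_j}(u_j)/a_j\to0$;*

(ii) *$a_j\to0$, and (2) fails for $(w,\alpha)=(u_j,a_j)$ for every $j$.*

*Proof* (i) Let $z_j=FB_{a_j}(u_j)$. Then $z_j-u_j\to0$, and

$$g_j=a_j^{-1}(u_j-z_j)+\nabla h_1(z_j)-\nabla h_1(u_j)\in\partial\mathbf h(z_j)$$

tends to zero. For every $x$ we have $\mathbf h(z_j)\le\mathbf h(x)+\langle g_j,z_j-x\rangle$. Weak lower semicontinuity gives $\mathbf h(u)\le\mathbf h(x)$.

(ii) Put $\varrho_j=\rho_{a_j}(u_j)$. For each $\varepsilon>0$, the failure of (2) and (6) give

$$\delta\varrho_j<a_j\omega(\varrho_j)\le a_j\omega(\varepsilon)(1+\varrho_j/\varepsilon).$$

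Thus $\limsup\varrho_j/a_j\le\omega(\varepsilon)/\delta$. Letting $\varepsilon\to0$ reduces this case to (i). □

In particular, Linesearch C terminates. Otherwise (ii) would give $w\in\Gamma$, where (2) holds trivially.

**Lemma 2.3** *Let $L_k\ge0$, $t_k\ge0$ and $\sum t_k=\infty$. Suppose that, for every large $k$, either $L_{k+1}\le B$ or $L_{k+1}\le L_k-t_k$. Then $L_k\le B$ for all large $k$.*

*Proof* The second alternative cannot hold for all large $k$. Once the first has occurred, both alternatives preserve the bound. □

## 3 Method and convergence results

Put $\lambda_k=\tau_k+\gamma_k$. We modify the linesearch in two ways. It starts from the previous stepsize, as in the accelerated method of [6]. It also has a small tolerance, an idea taken from Nesterov's universal methods [14].

**Linesearch D$(w,a,\xi)$.** Return the largest $\alpha\in\{a,a\theta,a\theta^2,\dots\}$ such that

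$$\tfrac\alpha2\,G_\alpha(w)\le\delta\max\{\rho_\alpha(w),\xi\}.\tag{7}$$

**Method 2.** Use (3) and (4) with $\alpha_0=\sigma$ and

$$\alpha_k=\text{Linesearch D}(w_k,\alpha_{k-1},\xi_k),\qquad\xi_k=\sqrt{\gamma_k\lambda_k}.$$

If $\nabla h_1$ is $L$-Lipschitz and $\sigma L\le2\delta$, then Methods 1 and 2 coincide, with $\alpha_k\equiv\sigma$. We consider the following control conditions:

- (C1) $\mu_k\in[0,1]$, and $\gamma_k\in(0,1)$ and $\tau_k>0$ are nonincreasing and tend to zero;
- (C2) $\gamma_k/\gamma_{k+1}=1+O(\lambda_k)$ and $\tau_k/\tau_{k+1}=1+O(\lambda_k)$;
- (C3) $\tau_k^2=O(\gamma_k)$;
- (C3′) $\tau_k^2=o(\gamma_k)$;
- (C4) $1-\mu_k=O(\lambda_k)$.

Conditions (C1) and (C2) imply $\sum\lambda_k=\infty$, because $\sum\log(\gamma_k/\gamma_{k+1})=\infty$. For $\gamma_k\propto k^{-r}$ and $\tau_k\propto k^{-s}$, condition (C2) means $\min\{r,s\}\le1$. Condition (C1) is assumed throughout this section.

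**Lemma 3.1** *The stepsizes of Method 2 satisfy*

$$\frac1{\alpha_k}\le\frac1\sigma+\frac{4\,\omega(\xi_k)}{\theta\delta\,\xi_k}.\tag{8}$$

*In particular, $\gamma_k/\alpha_k\to0$.*

*Proof* By (6),

$$\tfrac12G_\alpha(w)\le\omega(\rho_\alpha(w))\le2\max\{\rho_\alpha(w),\xi\}\,\omega(\xi)/\xi.$$

So (7) holds whenever $2\alpha\omega(\xi)\le\delta\xi$. If $\alpha_k<\sigma$, then $\alpha_k/\theta$ was rejected at some iteration $j\le k$. Since $\xi_j\ge\xi_k$, inequality (6) yields

$$\frac{\theta}{\alpha_k}<\frac{2\omega(\xi_j)}{\delta\xi_j}\le\frac{4\omega(\xi_k)}{\delta\xi_k}.$$

The last claim follows from $\gamma_k\le\xi_k\to0$. □

The next lemma is a variant of [16, Lemma 3.1]. Write $\rho_k=\rho_{\alpha_k}(w_k)$.

**Lemma 3.2** *For both methods and every $u\in\operatorname{dom}h_2$,*

$$\|y_k-u\|^2+4\alpha_k[\mathbf h(y_k)-\mathbf h(u)]+\tfrac14\rho_k^2\le\|w_k-u\|^2+\gamma_k\lambda_k.\tag{9}$$

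*Proof* Drop the index $k$, and let $z=FB_\alpha(w)$. Put

$$d_1=\|z-w\|,\quad d_2=\|y-z\|,\quad g_1=\alpha\|\nabla h_1(z)-\nabla h_1(w)\|,\quad g_2=\alpha\|\nabla h_1(y)-\nabla h_1(z)\|.$$

Adding Lemma 2.1 for the pairs $(x,u)=(w,u)$, $(z,u)$ and $(z,z)$ gives

$$\|y-u\|^2+4\alpha[\mathbf h(y)-\mathbf h(u)]\le\|w-u\|^2-d_1^2-3d_2^2+2g_1d_1+4g_2d_2.$$

Both linesearches ensure $g_1+g_2\le\frac14\max\{\rho,\xi\}$, where $\xi^2=\gamma\lambda$.

If $\rho<\xi$, then $2g_1d_1+4g_2d_2\le\xi^2$, while $d_1^2+3d_2^2\ge\rho^2/4$. This gives (9).

If $\rho\ge\xi$, then $2g_1d_1+4g_2d_2\le\frac12\rho\max\{d_1,2d_2\}$. Now (9) follows from the identities

$$d_1^2+3d_2^2-\tfrac12\rho d_1-\tfrac14\rho^2=(\tfrac12d_1-d_2)^2+\tfrac74d_2^2,$$

$$d_1^2+3d_2^2-\rho d_2-\tfrac14\rho^2=\tfrac34(d_1-d_2)^2+d_2^2.\qquad\square$$

From now on we use the notation

$$b=f(p^*)-p^*,\qquad v_k=x_k-x_{k-1},\qquad D_k=\|x_k-p^*\|^2,\qquad P_k=\|w_k-p^*\|^2-D_k,$$

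$$F_k=4\alpha_k[\mathbf h(y_k)-\mathbf h^*],\qquad E_k=F_k+\|v_{k+1}\|^2.$$

The letter $C$ denotes constants that may change from line to line. They are independent of $k$ and of the auxiliary parameters $M,K,\chi$ introduced below.

We have $\|w_k-x_k\|\le\tau_k$ and $v_{k+1}=\gamma_k(f(x_k)-x_k)+(1-\gamma_k)(y_k-x_k)$. Therefore

$$|P_k|\le\tau_k(2\sqrt{D_k}+\tau_k),\qquad\|v_{k+1}\|\le\rho_k+\tau_k+\gamma_k(2\sqrt{D_k}+\|b\|).\tag{10}$$

**Lemma 3.3** *For both methods and all large $k$,*

$$D_{k+1}-D_k\le P_k-\tfrac1{30}E_k-(1-\eta)\gamma_kD_k+2\gamma_k\langle b,x_k-p^*\rangle+\tau_k^2+C\gamma_k\lambda_k(1+D_k).\tag{11}$$

*In particular, $D_{k+1}\le D_k+C\lambda_k(1+D_k)$.*

*Proof* Write

$$x_{k+1}-p^*=(1-\gamma_k)(y_k-p^*)+\gamma_k(f(x_k)-f(p^*))+\gamma_kb.$$

The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ and convexity of $\|\cdot\|^2$ give

$$D_{k+1}\le(1-\gamma_k)\|y_k-p^*\|^2+\eta\gamma_kD_k+2\gamma_k\langle b,x_k-p^*\rangle+2\gamma_k\|b\|\|v_{k+1}\|.$$

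By (9),

$$\|y_k-p^*\|^2\le D_k+P_k-F_k-\tfrac14\rho_k^2+\gamma_k\lambda_k.$$

For large $k$ we have $1-\gamma_k\ge\frac12$. By (10), we also have $\gamma_k|P_k|\le C\gamma_k\lambda_k(1+D_k)$ and

$$\tfrac18\rho_k^2\ge\tfrac1{24}\|v_{k+1}\|^2-\tfrac18\tau_k^2-C\gamma_k^2(1+D_k).$$

Finally, $2\gamma_k\|b\|\|v_{k+1}\|\le\frac1{120}\|v_{k+1}\|^2+C\gamma_k^2$. These estimates together give (11). The last assertion follows from (10) and (11). □

The following braking estimate is the main tool. Its second part is used when $\sum\gamma_k=\infty$. Its first part, with $\chi>0$, extracts progress of order $\lambda_k$ from the momentum.

**Lemma 3.4** *Suppose that an index $k$ and a number $H$ satisfy*

$$H\ge320\tau_k^2,\qquad D_{k+1}-D_k\le P_k-2H-\tfrac1{80}\|v_{k+1}\|^2-2\tau_k^2.\tag{12}$$

(i) *For $\chi\ge0$ and $Q_j=(P_j+\chi\lambda_j)_+$,*

$$D_{k+1}+\frac{Q_{k+1}^2}H\le D_k+\frac{Q_k^2}H-\max\{Q_k,H\}-\chi\lambda_k+\frac{2(1-\beta_{k+1})\chi^2\lambda_k^2}H.$$

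(ii) *If $H=K\gamma_{k+1}$ and $2|P_k|(\gamma_{k+1}^{-1}-\gamma_k^{-1})\le K$, then the sequence $V_j=D_j+(P_j)_+^2/(K\gamma_j)$ satisfies*

$$V_{k+1}\le V_k-\tfrac12K\gamma_{k+1}.$$

*Proof* Write $\beta=\beta_{k+1}$, $v=v_{k+1}$, $\tau=\tau_k$, $\lambda=\lambda_k$ and $\Delta=D_{k+1}-D_k$. Set $R=(Q_k-H)_+$. Then

$$R^2\le Q_k^2-2HR,\qquad R+H=\max\{Q_k,H\},$$

and (12) gives

$$\Delta+\chi\lambda+2\tau^2\le R-H-\tfrac1{80}\|v\|^2.\tag{13}$$

Expanding $\|w_{k+1}-p^*\|^2$ and using $\beta\|v\|\le\tau$, we get

$$P_{k+1}=\beta\Delta+2\beta^2\|v\|^2+(1-\beta)\beta\|v\|^2\le\beta\Delta+2\tau^2+(1-\beta)\tau\|v\|.$$

Together with (13) and $\lambda_{k+1}\le\lambda$, this yields

$$Q_{k+1}\le\beta R+(1-\beta)\big[\chi\lambda+\tau(2\tau+\|v\|)\big].$$

By convexity of the square,

$$Q_{k+1}^2\le R^2+2(1-\beta)\chi^2\lambda^2+2\tau^2(2\tau+\|v\|)^2.$$

Divide by $H$ and use $H\ge320\tau^2$ to obtain

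$$\frac{Q_{k+1}^2}H\le\frac{Q_k^2}H-2R+\frac{2(1-\beta)\chi^2\lambda^2}H+\frac{\tau^2}{20}+\frac{\|v\|^2}{80}.$$

Adding (13) proves (i).

For (ii), take $\chi=0$. Replacing $Q_k^2/H$ by $Q_k^2/(K\gamma_k)$ costs at most $Q_k/2$, and $\max\{Q_k,H\}-Q_k/2\ge H/2$. □

To apply part (ii), note that (10) and (C2) give

$$|P_k|(\gamma_{k+1}^{-1}-\gamma_k^{-1})\le C(1+\sqrt{D_k})\frac{\tau_k\lambda_k}{\gamma_k},\qquad\frac{P_k^2}{\gamma_k}\le C(1+D_k)\frac{\tau_k^2}{\gamma_k}.\tag{14}$$

The ratios $\tau_k\lambda_k/\gamma_k$ and $\tau_k^2/\gamma_k$ are bounded under (C3), and they tend to zero under (C3′).

**Lemma 3.5** *Under (C1)–(C3), the sequences $\{x_k\}$ and $\{y_k\}$ of either method are bounded, and*

$$D_{k+1}-D_k\le P_k-\tfrac1{40}E_k-(1-\eta)\gamma_kD_k+\tau_k^2+o(\gamma_k).\tag{15}$$

*Proof* For $M>0$, put $K=(1-\eta)M/4$ and define $V_k$ as in Lemma 3.4. By Lemma 3.3, (14) and (C3), there are $k_0$ and $M_0$ such that the following hold for all $k\ge k_0$ and $M\ge M_0$.

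- If $D_k\le M$, then $D_{k+1}\le\frac54M$.
- If $D_k\le2M$, then $V_k\le D_k+C$.
- If $M\le D_k\le2M$, then $V_{k+1}\le V_k$.

To see the third statement, observe that for such $k$ and $M$,

$$(1-\eta)D_k-2\|b\|\sqrt{D_k}-3\tau_k^2/\gamma_k-C\lambda_k(1+D_k)\ge2K.$$

So (11) gives (12) with $H=K\gamma_{k+1}$. The first quantity in (14) is $O(\sqrt M)$, hence at most $K/2$, and Lemma 3.4(ii) applies.

Choose $M\ge\max\{M_0,D_{k_0}\}$ large. Suppose that $n>k_0$ is the first index with $D_n>2M$. Let $m\in[k_0,n)$ be the last index with $D_m\le M$. Then

$$D_n\le V_n\le V_{m+1}\le\tfrac54M+C<2M,$$

a contradiction. Thus $\{x_k\}$ is bounded, and so is $\{y_k\}$ by (9).

To deduce (15) from (11), it suffices to show that, for every $\varepsilon>0$,

$$2\langle b,x_k-p^*\rangle\le\varepsilon+\frac{E_k}{120\gamma_k}\qquad\text{for all large }k.$$

Suppose this fails along a subsequence. Along it we have $E_k=O(\gamma_k)$, and we may assume $x_k\rightharpoonup u$. Then $2\langle b,u-p^*\rangle\ge\varepsilon$, so $u\notin\Gamma$ by (5). Moreover $v_{k+1}\to0$, whence $w_k-y_k\to0$ and $w_k,y_k\rightharpoonup u$.

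For Method 2, Lemma 3.1 gives $\mathbf h(y_k)-\mathbf h^*=O(\gamma_k/\alpha_k)\to0$. Hence $u\in\Gamma$.

For Method 1, inequality (9) at $p^*$ gives $\rho_k\to0$. If a further subsequence of stepsizes is bounded away from zero, Lemma 2.2(i) gives $u\in\Gamma$. Otherwise Lemma 2.2(ii), applied to the rejected stepsizes $\alpha_k/\theta$, gives the same conclusion. In every case we have a contradiction. □

**Theorem 3.6** *Assume (C1), (C2), (C3′) and $\sum\gamma_k=\infty$. Then the iterates of Method 1, and those of Method 2, converge strongly to $p^*$.*

*Proof* Fix $\varepsilon>0$. Put $K=(1-\eta)\varepsilon/4$, define $V_k$ as before, and let $k$ be large.

If $D_k\ge\varepsilon$, then (15), (14) and (C3′) verify the hypotheses of Lemma 3.4(ii). Hence $V_{k+1}\le V_k-\frac12K\gamma_{k+1}$.

If $D_k<\varepsilon$, then Lemma 3.3 and (14) give $V_{k+1}\le2\varepsilon$.

By Lemma 2.3, $D_k\le V_k\le2\varepsilon$ for all large $k$. □

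We now remove the condition $\sum\gamma_k=\infty$.

**Theorem 3.7** *Let $\{x_k\}$ and $\{y_k\}$ be generated by Method 2 under (C1)–(C4).*

(i) *The iterates are bounded, and*

$$\mathbf h(y_k)-\mathbf h^*=O\Big(\gamma_k\Big[1+\frac{\omega(\xi_k)}{\xi_k}\Big]\Big).\tag{16}$$

(ii) *If (C3′) also holds, then $x_k\to p^*$ and $y_k\to p^*$, and (16) holds with $o$ in place of $O$.*

*For a Lipschitz gradient, these rates are $O(\gamma_k)$ and $o(\gamma_k)$, respectively.*

*Proof* Boundedness is Lemma 3.5. In view of (8), it remains to prove that $E_k=O(\gamma_k)$, and that under (C3′) we have $D_k\to0$ and $E_k=o(\gamma_k)$. All indices below are large.

*Step 1: an energy inequality.* Let $e_k=x_{k+1}-y_k$, so that $\|e_k\|\le C\gamma_k$. Apply (9) at iteration $k+1$ with $u=y_k$. Since $\alpha_{k+1}\le\alpha_k$,

$$\|v_{k+2}+e_k-e_{k+1}\|^2+F_{k+1}-F_k+\tfrac14\rho_{k+1}^2\le\|\beta_{k+1}v_{k+1}+e_k\|^2+\gamma_k\lambda_k.$$

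The right-hand side is at most $\beta_{k+1}^2\|v_{k+1}\|^2+C\gamma_k\lambda_k$. By (10), the first term on the left is at least

$$\|v_{k+2}\|^2-C\gamma_k(\rho_{k+1}+\lambda_k)\ge\|v_{k+2}\|^2-\tfrac14\rho_{k+1}^2-C\gamma_k\lambda_k.$$

Therefore

$$E_{k+1}\le E_k-(1-\beta_{k+1}^2)\|v_{k+1}\|^2+C\gamma_k\lambda_k.$$

If $\beta_{k+1}=\mu_{k+1}$, then $(1-\beta_{k+1})\lambda_k^2\le C\gamma_k\lambda_k$ by (C3) and (C4). Otherwise $\|v_{k+1}\|\ge\tau_{k+1}\ge\tau_k/2$, and so $\|v_{k+1}\|^2\ge\lambda_k^2/8-\gamma_k^2/4$. In both cases there is a constant $C_1$ such that

$$E_{k+1}\le E_k-\tfrac18(1-\beta_{k+1})\lambda_k^2+C_1\gamma_k\lambda_k.\tag{17}$$

*Step 2: a Lyapunov sequence.* Let $K>0$ and $\chi\in(0,1]$, and put

$$Q_k=(P_k+\chi\lambda_k)_+,\quad S_k=K\gamma_k+E_k,\quad H_k=\frac{S_k}{320},\quad A=6000\chi^2,\quad K'=\frac{2K}{1-\eta}.$$

Define

$$L_k=D_k+\frac{Q_k^2}{H_k}+A\log\frac{S_k}{K\gamma_k}\ \ge0.$$

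By (C2) and (10), there are constants $C_2$ and $C_3\ge320^2$, independent of $K$ and $\chi$, such that

$$\log(\gamma_k/\gamma_{k+1})\le C_2\lambda_k,\qquad320\,Q_k^2\le C_3\lambda_k^2.$$

Call $(K,\chi)$ *admissible* if

$$A(C_1/K+C_2)\le\chi/2\qquad\text{and}\qquad C_3\lambda_k^2\le\chi^2K\gamma_k\ \text{ for all large }k.\tag{18}$$

Under (C3) an admissible pair exists: choose $\chi$ small enough for the first inequality to hold with $K=1$, and then enlarge $K$. Under (C3′), every $K>0$ is admissible together with every sufficiently small $\chi$.

Fix an admissible pair. Then $Q_k^2/H_k\le\chi^2$ and $H_k\ge320\tau_k^2$.

*Step 3: descent.* Suppose that $D_k+E_k/\gamma_k\ge K'$. Then

$$\tfrac1{160}E_k+(1-\eta)\gamma_kD_k\ge\tfrac1{80}K\gamma_k.$$

Also $3\tau_k^2+o(\gamma_k)\le K\gamma_k/160$, by (18). Since $\|v_{k+1}\|^2\le E_k$, inequality (15) now implies (12) with $H=H_k$.

Put $t_k=\log(S_k/S_{k+1})+C_1\lambda_k/K$. From $\log x\ge1-1/x$ and (17), we obtain

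$$t_k\ge1-\frac{S_{k+1}}{S_k}+\frac{C_1\lambda_k}K\ge\frac{(1-\beta_{k+1})\lambda_k^2}{8S_k}\ge0.$$

Consequently

$$\frac{2(1-\beta_{k+1})\chi^2\lambda_k^2}{H_k}\le5120\chi^2t_k,\qquad\frac{Q_{k+1}^2}{H_{k+1}}-\frac{Q_{k+1}^2}{H_k}=\frac{Q_{k+1}^2}{H_{k+1}}\Big(1-\frac{S_{k+1}}{S_k}\Big)\le\chi^2t_k.$$

Lemma 3.4(i) and (18) therefore give

$$L_{k+1}-L_k\le-\chi\lambda_k+At_k+A\log\frac{S_{k+1}}{S_k}+A\log\frac{\gamma_k}{\gamma_{k+1}}\le-\tfrac12\chi\lambda_k.\tag{19}$$

*Step 4: conclusion.* Suppose instead that $D_k+E_k/\gamma_k<K'$. Lemma 3.3, (17) and (C2) give $D_{k+1}\le2K'$ and $E_{k+1}\le2K'\gamma_{k+1}$. Hence

$$L_{k+1}\le D_{k+1}+\frac{Q_{k+1}^2}{H_{k+1}}+A\log\Big(1+\frac{2K'}K\Big)\le B:=2K'+\chi^2+A\log\Big(1+\frac4{1-\eta}\Big).\tag{20}$$

Since $\sum\lambda_k=\infty$, Lemma 2.3 applied to (19) and (20) shows that $L_k\le B$ eventually. The logarithmic term of $L_k$ is thus bounded, which means $E_k=O(\gamma_k)$. This proves (i).

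Under (C3′), the number $B$ can be made arbitrarily small, so $D_k\to0$. Since $e_k\to0$, also $y_k\to p^*$.

Now fix any admissible pair again. We know that $D_k+Q_k^2/H_k\to0$. The first inequality in (20) therefore allows us to replace $B$ by $A\log(1+3K'/K)$. Lemma 2.3 then yields $E_k\le3K'\gamma_k$ for large $k$. As $K>0$ is arbitrary, $E_k=o(\gamma_k)$. □

**Corollary 3.8** *Run Method 2 with $\mu_k\in[0,1]$, $1-\mu_k=O(1/k)$ and $\tau_k=c/k$, where $c>0$. Let $c'\in(0,1)$, and suppose that $\nabla h_1$ is Hölder continuous with exponent $\nu\in(0,1]$.*

(i) *If $\gamma_k=c'/k^2$, then $\mathbf h(y_k)-\mathbf h^*=O(k^{-(1+3\nu)/2})$.*

(ii) *If $\gamma_k=c'\log(k+1)/k^2$, then $x_k\to p^*$ and*

$$\mathbf h(y_k)-\mathbf h^*=o\big((\log k)^{(1+\nu)/2}\,k^{-(1+3\nu)/2}\big).$$

*Proof* Conditions (C1)–(C4) hold, and so does (C3′) in case (ii). Insert $\omega(t)=O(t^\nu)$ and $\xi_k\asymp\sqrt{\gamma_k/k}$ into (16). □

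The exponent in (i) is that of the universal fast gradient method [14]. The corollary covers $\mu_k\equiv1$. It also covers both momentum rules used in the recovery experiments of [16], namely $k/(k+1)$ and the FISTA coefficients.

## 4 Sharpness of the control conditions

In all the examples below, both linesearches accept $\sigma$ at once. The results therefore apply to both methods.

### 4.1 Failure of the selection

**Proposition 4.1** *Assume (C1), (C2), $\gamma_k=O(\tau_k^2)$ and $1-\mu_k=o(\sqrt{\gamma_k})$. Let $\mathcal X=\mathbb C\cong\mathbb R^2$, $h_1=h_2=0$, $f(x)=ix/2$ and $x_0=x_1=1$. Then $\{x_k\}$ does not converge to $p^*=0$.*

*Proof* Here

$$v_{k+1}=q_kv_k+\gamma_k(\tfrac i2-1)x_k,\qquad q_k=(1-\gamma_k)\beta_k\in[0,1].\tag{21}$$

Suppose that $x_k\to0$. We first show that the safeguard is eventually inactive.

Assume that $|v_k|>\tau_k$ for infinitely many $k$. For such a $k$, put $n=\lceil1/\tau_k\rceil$. Since $\lambda_j=O(\tau_j)$, condition (C2) gives $\tau_{j+1}^{-1}-\tau_j^{-1}=O(1)$. Hence $\tau_{k+n}\ge c\tau_k$, with $c>0$ independent of $k$.

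Uniformly in $j\ge k$, we have $\gamma_j|x_j|=o(\tau_k^2)$ and $1-(1-\gamma_j)\mu_j=o(\tau_k)$. For $k\le j\le k+n$, the numbers $a_j=\min\{|v_j|,\tau_{k+n}\}$ satisfy $\beta_j|v_j|\ge\mu_ja_j$. By (21), $a_{j+1}\ge a_j-o(\tau_k^2)$, and so

$$|v_j|\ge c\tau_k-o(\tau_k),\qquad k\le j\le k+n.$$

On the same range, (21) also shows that $v_j$ differs by $o(\tau_k)$ from a nonnegative multiple of $v_k$. Summing over $j$ gives $|x_{k+n}-x_k|\ge c-o(1)$, contrary to $x_k\to0$. Thus $\beta_k=\mu_k$ for large $k$, and $q_k=1-o(\sqrt{\gamma_k})$.

Now put

$$\ell_k=\operatorname{Im}(\overline{x_{k-1}}\,v_k),\qquad J_k=\operatorname{Re}(\overline{x_{k-1}}\,v_k)+2\ell_k.$$

Since $\overline{x_k}\,v_k=\overline{x_{k-1}}\,v_k+|v_k|^2$, we have $\ell_k\le|x_k||v_k|$ and $J_k\le3|x_k||v_k|$. Moreover, (21) gives

$$\ell_{k+1}=q_k\ell_k+\tfrac12\gamma_k|x_k|^2,\qquad J_{k+1}=q_k(J_k+|v_k|^2),\qquad\ell_1=J_1=0.$$

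By induction, $J_k\ge0$ for all $k$, and $\ell_k>0$ for $k\ge2$. In particular $v_k\ne0$ for $k\ge2$, so $J_k>0$ for large $k$. The Cauchy–Schwarz inequality yields

$$\sqrt{J_{k+1}\ell_{k+1}}\ge q_k\Big(\sqrt{J_k\ell_k}+\sqrt{\gamma_k/2}\,|x_k||v_k|\Big)\ge q_k\Big(1+\sqrt{\gamma_k/6}\Big)\sqrt{J_k\ell_k}.$$

Hence $J_k\ell_k$ is eventually positive and nondecreasing. This contradicts $J_k\ell_k\le3|x_k|^2|v_k|^2\to0$. □

**Proposition 4.2** *Assume (C1) and $\sum\lambda_k<\infty$. Let $\mathcal X=\mathbb R$, $h_1=h_2=0$ and $f=0$. If $x_1$ is large, then $\{x_k\}$ does not converge to $p^*=0$.*

*Proof* We have $x_{k+1}\ge(1-\gamma_k)x_k-\tau_k$. Therefore

$$x_{k+1}\ge x_1\prod_{j\le k}(1-\gamma_j)-\sum_{j\le k}\tau_j,$$

which stays above a positive constant when $x_1$ is large. □

### 4.2 Optimality of the rate

**Proposition 4.3** *Let $\gamma_k\in(0,1)$ be nonincreasing, let $\mu_k\in[0,1]$, and let $\tau_k>0$ be arbitrary. Suppose that $a_k>0$ and $\limsup\gamma_k/a_k=\infty$. Then there is a convex quadratic $h_1$ on $\ell^2$ such that, with $h_2=0$, $f=0$ and $x_0=x_1=0$,*

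$$\limsup_{k\to\infty}\frac{\mathbf h(y_k)-\mathbf h^*}{a_k}=\infty.$$

*Proof* Choose $k_1<k_2<\cdots$ with $\gamma_{k_i}\ge i^3a_{k_i}$. Put $\kappa_i=\delta\gamma_{k_i}/(2\sigma)$ and

$$h_1(x)=\tfrac12\sum_i\kappa_i\big(x^{(i)}-1/i\big)^2.$$

Then $\mathbf h^*=0$ and $\alpha_k\equiv\sigma$.

Fix $i$, and let $x_k,v_k,w_k,y_k$ now denote the $i$th coordinates. Since $\sigma\kappa_i\le\gamma_{k_i}/16$, the number $\Lambda=(1-\sigma\kappa_i)^{-2}-1$ is at most $\gamma_{k_i}/4$. We have

$$w_k=y_k+\Lambda(y_k-1/i),\qquad x_{k+1}=(1-\gamma_k)y_k.$$

Thus $w_k-x_{k+1}=\varphi_k'(x_{k+1})$, where

$$\varphi_k(t)=\frac{\Lambda+\gamma_k}{2(1-\gamma_k)}\,t^2-\frac\Lambda i\,t.$$

By convexity and $0\le\beta_k\le1$,

$$\varphi_k(x_{k+1})-\varphi_k(x_k)\le(\beta_kv_k-v_{k+1})v_{k+1}\le\tfrac12(v_k^2-v_{k+1}^2).$$

Since $\varphi_{k+1}\le\varphi_k$ and $x_1=v_1=0$, induction gives $\varphi_k(x_{k+1})\le0$. This implies $y_k\le2\Lambda/(i\gamma_k)$.

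At $k=k_i$, the $i$th coordinate of $y_k$ is therefore at most $1/(2i)$. Hence the objective value at that iteration is at least

$$\frac{\kappa_i}{8i^2}\ge\frac{\delta\,i}{16\sigma}\,a_{k_i}.\qquad\square$$

Taking $a_k=o(\gamma_k)$ shows that the rate $o(\gamma_k)$ in Theorem 3.7 cannot be improved. If $\sum\gamma_k=\infty$, every summable positive sequence $\{a_k\}$ satisfies the hypothesis. Acceleration therefore requires abandoning (Cii).

### 4.3 The exact region for power sequences

Call a choice of parameters *valid* for a method if $x_k\to p^*$ for every problem (1) satisfying our hypotheses, every contraction and every starting point.

**Theorem 4.4** *Let $\gamma_k=c_1k^{-r}$ and $\tau_k=c_2k^{-s}$, where $0<c_1<1$ and $c_2,r,s>0$. Suppose either that $\mu_k\equiv1$, or that $\mu_k\in[0,1]$, $1-\mu_k=O(1/k)$ and $r<2$.*

(i) *The parameters are valid for Method 2 if and only if*

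$$r<2s\qquad\text{and}\qquad\min\{r,s\}\le1.$$

*In that case $\mathbf h(y_k)-\mathbf h^*=o(k^{-r})$ whenever $\nabla h_1$ is Lipschitz.*

(ii) *If $r\le1$, the parameters are valid for Method 1 if and only if $r<2s$.*

*Proof* If $\min\{r,s\}>1$, Proposition 4.2 excludes validity. Otherwise (C1), (C2) and (C4) hold, and $1-\mu_k=o(\sqrt{\gamma_k})$. If $r\ge2s$, Proposition 4.1 excludes validity. If $r<2s$, then (C3′) holds, and Theorems 3.7 and 3.6 give (i) and (ii), respectively. □

Conditions (Cii) and (Ciii) cover only the part $r\le1$, $s>r$ of this region.

## 5 Conclusion

For momentum coefficients close to one and regular control sequences, the critical size of the inertial safeguard is $\sqrt{\gamma_k}$. Below that size the viscosity iterates converge strongly. With a warm-started, slightly relaxed linesearch, the truncated momentum also compensates for summable viscosity parameters. For Lipschitz gradients this gives every objective rate $k^{-r}$ with $r<2$ together with strong convergence, and the rate $k^{-2}$ without that guarantee.

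The accelerated rates use nonincreasing stepsizes in (17). They hold for Method 1 when $\nabla h_1$ is $L$-Lipschitz and $\sigma L\le2\delta$. We have not determined whether they persist when the linesearch restarts from an arbitrary $\sigma$.
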